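# Distributed Stochastic Gradient Descent over Large Networks: Global Optimization without Convexity or Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed stochastic gradient descent (D-SGD) with private nonconvex costs over very large networks. The costs are smooth and dissipative, and the global cost has a unique nondegenerate global minimizer. Its other local minima and its barriers are arbitrary. We construct explicit algorithm gains, independent of the costs, with which D-SGD finds the global minimizer. Over an infinite lattice with independently assigned costs and nondegenerate gradient noise, every node converges to it almost surely at a polynomial rate, from any bounded initial state. Over finite rings and tori, all nodes converge to the exact global minimizer with probability tending to one as the network grows. Over a fixed graphon, D-SGD can be trapped, but every connected graphon has a thinning over which it converges globally from random initial states with high probability. No annealing noise is injected and no cost value is evaluated. The main tool is a selection principle: while the gradient gain increases exponentially relative to the consensus gain, a localized energy decreases along every path of bounded speed, and the speed bound does not depend on the landscape.

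## 1. Introduction

Consider a network whose nodes carry labels $p\in[0,1]$. A node with label $p$ knows only its own cost $V(p,\cdot)$, and the nodes cooperate to solve

$$\min_{x\in\mathbb R^n}V(x),\qquad V(x)=\int_0^1V(p,x)\,dp. \tag{1}$$

Chen, Li and Zong [1] studied (1) for a continuum of nodes coupled by a graphon $A$, using the D-SGD algorithm

$$dx_p=\alpha_1(t)\int_0^1A(p,q)\big(E[x_q]-x_p\big)dq\,dt-\alpha_2(t)\nabla V(p,x_p)dt-\alpha_2(t)\Sigma\,dw_p. \tag{2}$$

Here the $w_p$ are independent Brownian motions that model gradient noise. The gains are positive and continuous, with

$$\alpha_1\to0,\qquad \alpha_2/\alpha_1\to0,\qquad \int_0^\infty\alpha_2=\infty,\qquad\int_0^\infty\alpha_2^2<\infty. \tag{3}$$

For a connected graphon and uniformly strongly convex local costs, they proved that all states converge to the minimizer $x^*$ uniformly in mean square [1, Theorem 3.2]. The earlier long-time theory of Bayraktar and Wu [3] also rests on a contraction assumption.

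We ask whether this conclusion can hold with no convexity at all. We consider both (2) and its counterpart over a sparse network,

$$dx_i=\alpha_1(t)\sum_{j\sim i}(x_j-x_i)\,dt-\alpha_2(t)\nabla V(p_i,x_i)dt-\alpha_2(t)\Sigma\,dw_i, \tag{4}$$

where $i$ ranges over a torus or over $\mathbb Z^d$, and the labels $p_i$ are independent and uniform on $[0,1]$. A negative answer looks natural. Under (3), each node receives only a finite total variance of noise, and the averaging term does not distinguish a good neighbor from a bad one.

For general nonconvex costs, existing analyses of D-SGD give convergence to critical points or local minima; see the survey [4]. Global convergence was obtained by Swenson, Kar, Poor and Moura [5], who add annealing noise to the algorithm. Their temperature decreases logarithmically, its amplitude must exceed a constant determined by the cost, and the convergence is in probability. Another route changes the algorithm to a particle method driven by function values [6]. For convex costs, D-SGD over infinite graphs was analyzed in [7]. That coupled gradient flows can improve on independent ones was observed numerically in [8].

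Our approach draws on three other lines of work.

First, a deeper well invades a shallower one in scalar reaction-diffusion equations [9]. Localized energies in travelling frames are a standard tool for gradient systems; see Risler [10] and the references there. For systems, that theory concerns solutions that approach an equilibrium at spatial infinity.

Second, spatial coupling in coding theory drives a chain of systems to the global minimum of a potential [11], [12]. The proof for vector recursions in [13] compares a profile with its shift, and it requires an order-preserving recursion. A continuum approximation is treated in [14]. Both clamp the boundary at the desired solution.

Third, relaxation by nucleation and growth is classical for infinite spin systems [15].

In our problem there is no order structure, no control of the state at infinity, and no node that knows the solution. We overcome this through the gains. The main contributions are as follows.

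- We prove a selection principle (Theorem 3.1). While $\alpha_2/\alpha_1$ grows exponentially, low energy in one region spreads through the network. The speed does not depend on the dimension $n$, the barriers or the gaps between local minima.
- With one explicit family of gains, every node of (4) over $\mathbb Z^d$ converges to $x^*$ almost surely at a polynomial rate, and uniformly in mean square (Theorem 3.2). This holds even if all nodes start at the same spurious local minimum.
- Over a finite torus, the same gains give convergence to the exact global minimizer of the finite-sum cost, with probability tending to one as the size grows (Theorem 3.3).
- Over a fixed graphon, no gains satisfying (3) have this property (Theorem 3.4). However, deleting edges by a simple coloring rule and initializing at random restores the conclusion of [1, Theorem 3.2] for nonconvex costs, over every connected graphon (Theorem 3.5).

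To our knowledge, these are the first global convergence theorems for D-SGD without annealing noise on general multimodal costs.

Section 2 gives the assumptions and the gains, Section 3 the results, and Section 4 the conclusions. The proofs are in the appendices.

**Notation.** The Euclidean norm and inner product are $\|x\|$ and $x\cdot y$, and $\nabla$ acts on the variable $x$. Let $\mathbb G_N=(\mathbb Z/N\mathbb Z)^d$ for $N\ge3$, and $\mathbb G_\infty=\mathbb Z^d$. Nearest neighbors are written $i\sim j$, the graph distance is $|i-j|$, and $B(y,r)=\{i:|i-y|\le r\}$. For an array $u=(u_i)$, put $(\Delta u)_i=\sum_{j\sim i}(u_j-u_i)$ and $P_s=e^{s\Delta}$. We write $\|u\|$ for the array $(\|u_i\|)$. Inequalities between arrays are entrywise.

## 2. Preliminaries

**Assumption 2.1.** The cost $V(p,x)$ is measurable and integrable in $p$, and continuously differentiable in $x$. There are positive constants $\kappa,C_v,\lambda_0,\mu,\delta_0$ such that:

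1. $\nabla V(p,\cdot)$ is $\kappa$-Lipschitz and $\|\nabla V(p,0)\|\le C_v$ for all $p$.
2. $x\cdot\nabla V(p,x)\ge\lambda_0\|x\|^2-C_v$ for all $p,x$.
3. $V$ has a unique global minimizer $x^*$, and $(x-x^*)\cdot\nabla V(x)\ge\mu\|x-x^*\|^2$ for $\|x-x^*\|\le\delta_0$.

**Remark 2.1.** The costs of [1] satisfy Assumption 2.1. The third condition concerns only the global cost, so $x^*$ need not be near a minimizer of any local cost. It is also generic. For $C^2$ costs satisfying the first two conditions, it holds after adding $v\cdot x$, for almost every $v$. This follows from Sard's theorem and the almost everywhere differentiability of the concave function $v\mapsto\min_x(V(x)+v\cdot x)$. ∎

The gains are built from cycles $I_k=[s_k,s_{k+1}]$, where

$$s_1=0,\qquad s_{k+1}=s_k+k^2(L_k+1),\qquad L_k=\tfrac12\log\log(k+2).$$

Cycle $k$ begins with a *warm-up phase*, on which

$$b(s)=k^{-2}e^{(s-s_k)/k^2},\qquad s_k\le s\le s_k+k^2L_k. \tag{5}$$

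It ends with a *rest phase* of length $k^2$. There $b$ moves linearly to $(k+1)^{-2}$ in one unit of time and then stays constant.

**Definition 2.1.** Let $\alpha_1$ be continuous with $0<\alpha_1\le1$ and $\int_0^\infty\alpha_1=\infty$. The *cyclic gains* with parameters $\nu\in(0,1]$ and $k_0\ge1$ are $\alpha_1$ and

$$\alpha_2(t)=\nu\alpha_1(t)\,b(s(t)),\qquad s(t)=s_{k_0}+\nu\int_0^t\alpha_1. \tag{6}$$

Since $b(s)=s^{-2/3+o(1)}$, these gains satisfy (3) whenever $\alpha_1\to0$. Cyclic step sizes are a familiar heuristic in machine learning [16]. What matters here is the exponential increase in (5). In the lemmas and proofs, states are indexed by the clock $s$.

**Assumption 2.2.** In (4), $\Sigma$ is invertible and the gains are cyclic with $\nu=k_0=1$. The labels are independent and uniform on $[0,1]$, and $\sup_i\|x_i(0)\|\le R$ for a constant $R$. The Brownian motions are independent of each other, and independent of the labels and initial states.

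A graphon is a symmetric measurable function $A:[0,1]^2\to[0,1]$. We call it *connected* if $\inf_p\int_0^1A(p,q)dq>0$ and its Laplacian has a positive spectral gap on $L^2[0,1]$; see [1, Definition 2.1 and Lemma 2.1]. For the well-posedness of (2) we refer to [2].

**Definition 2.2.** For $m\ge3$, the *ring thinning* $A_m$ of $A$ has node set $[0,1]\times\mathbb Z/m\mathbb Z$, with the uniform probability measure, and kernel

$$A_m\big((p,j),(q,l)\big)=A(p,q)\,\mathbf 1_{\{|j-l|\le1\}}.$$

Node $(p,j)$ has cost $V(p,\cdot)$.

Thus each node draws one of $m$ colors and keeps only its links to equal or adjacent colors. The global cost is still (1).

## 3. Main Results

### 3.1 A Selection Principle

Both (2) and (4) will be compared, one cycle at a time, with the system

$$u_i'=(\Delta u)_i-b(s)\nabla V(u_i),\qquad i\in\mathbb Z^d. \tag{7}$$

For $h\in(0,1]$, define the probability weights $\psi_i=\big(\frac h{2+h}\big)^d(1+h)^{-|i|}$ and the energy near node $z$,

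$$\mathcal E_z(s)=\sum_i\psi_{i-z}\Big(V(u_i)+\frac{g_i}{b(s)}\Big),\qquad g_i=\frac14\sum_{j\sim i}\|u_j-u_i\|^2.$$

**Theorem 3.1.** There is $c_d>0$, depending only on $d$, with the following property. Let $V:\mathbb R^n\to\mathbb R$ be any function with $\kappa$-Lipschitz gradient. Let $b$ be any positive $C^1$ function on $[S_0,S_1]$ with

$$b'\ge4dh^2b,\qquad\kappa b\le h.$$

Then every bounded solution of (7) satisfies

$$\mathcal E_z(S_1)\le\min\big\{\mathcal E_y(S_0):\ |y-z|\le c_dh(S_1-S_0)\big\}. \tag{8}$$

**Remark 3.1.** The right side of (8) is a minimum, although the nodes only average and take gradient steps. The reason is easiest to see in continuous space. If $w$ is the solution in a frame moving with velocity $v$, the localized energy identity reads

$$b\,\mathcal E'=-\int\psi\Big(\|w_s\|^2+w_s\cdot\big((\nabla\psi/\psi-v)\cdot\nabla\big)w+\frac{b'}{2b}\|\nabla w\|^2\Big),$$

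where $\nabla$ is now the spatial gradient. For constant $b$, as in [10], the middle term has no sign. The warm-up supplies the last term, and the integrand becomes nonnegative for all $v$ with $\|\nabla\psi/\psi-v\|^2\le2b'/b$. ∎

The ratio $b$ must tend to zero for the private costs to average out, and each reset of $b$ raises the energy. The next lemma shows that a full cycle still makes progress.

**Lemma 3.1.** Let Assumption 2.1 hold and let $R'>0$. There are $\delta_1\in(0,\frac12]$, $\ell\ge1$, $c>0$ and $k_1$ with the following properties. Let $k\ge k_1$ and $0<\delta\le\delta_1$. Let $u$ solve (7) on $I_k$ with $\sup_i\|u_i(s_k)-x^*\|\le R'$.

(i) If $\|u(s_k)-x^*\|\le\delta$ on $B(y,\ell k\log(1/\delta))$, then $\|u(s_{k+1})-x^*\|\le\delta/4$ on $B(y,ckL_k)$.

(ii) If $k$ is large enough in terms of $\delta$, and $\|u(s_k)-x^*\|\le\delta$ on $B(y,k^2)$, then $\|u(s_{k+1})-x^*\|\le\delta/4$ on $B(y,(k+1)^2)$.

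### 3.2 Convergence of D-SGD over Lattices

In a large network, the gradient noise creates a region near $x^*$ somewhere, and Lemma 3.1 makes it grow.

**Lemma 3.2.** Let Assumptions 2.1 and 2.2 hold, and let $\delta,\varepsilon>0$. There are $k$ and $r$ such that the following holds for all $r<N\le\infty$ and $i_0\in\mathbb G_N$. With probability at least $1-\varepsilon$, some $y\in B(i_0,r)$ satisfies

$$\|x(s_j)-x^*\|\le\delta\ \text{ on }B(y,j^2)\quad\text{for all integers }k\le j\le N^3.$$

**Theorem 3.2.** For the problem (1) and the algorithm (4) over $\mathbb Z^d$, let Assumptions 2.1 and 2.2 hold. Then, almost surely, for every node $i$ and every $\beta<d/(3d+6)$,

$$\|x_i(t)-x^*\|=O\big(s(t)^{-\beta}\big).$$

Moreover, $\lim_{t\to\infty}\sup_iE\|x_i(t)-x^*\|^2=0$.

Over a finite network, the cost to be minimized is $V_N=N^{-d}\sum_iV(p_i,\cdot)$.

**Theorem 3.3.** For the algorithm (4) over $\mathbb G_N$, let Assumptions 2.1 and 2.2 hold, and let each $V(p,\cdot)$ be $C^2$. With probability tending to one as $N\to\infty$, the cost $V_N$ has a unique global minimizer $x_N^*$ and

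$$\lim_{t\to\infty}x_i(t)=x_N^*\quad\text{for all }i\in\mathbb G_N.$$

The probability bound is uniform over initial states bounded by $R$.

**Remark 3.2.** In these two theorems the gains do not depend on $V$, $n$, $\Sigma$, $d$ or $N$. The price is the size of the network. Annealing [5] works for each fixed network, whereas Theorem 3.3 needs $N$ large in terms of the cost. We do not estimate that size, or the random constant in Theorem 3.2. Since smooth global optimization has complexity exponential in $n$ [17], both should be expected to be very large in the worst case. ∎

### 3.3 Convergence of D-SGD over Graphons

In (2), a node sees only the means of the other states, so rare fluctuations cannot spread. The analogue of Theorem 3.2 therefore fails.

**Theorem 3.4.** Fix a connected graphon, a matrix $\Sigma$ and any gains satisfying (3). There is a smooth cost, common to all nodes and satisfying Assumption 2.1 with $x^*\ne0$, such that the solution of (2) started at $0$ satisfies $\sup_pE\|x_p(t)\|^2\to0$.

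The selection principle can nevertheless be used inside any connected graphon.

**Theorem 3.5.** Let $A$ be connected, with edge density $\bar a=\iint A$. Let Assumption 2.1 hold, let $\Sigma$ be arbitrary and let $R>0$. There are $\delta>0$ and $k_*$ such that the following holds for all $m\ge3$ and $k_0\ge k_*$.

Run (2) over $A_m$, with the cyclic gains of parameters $\nu=\bar a/m$ and $k_0$, from $x_{p,j}(0)=\xi_j$ with $\|\xi_j\|\le R$. If $\|\xi_j-x^*\|\le\delta$ for some $2k_0^2+1$ consecutive colors, then for every $\beta<2/3$,

$$\sup_{p,j}E\|x_{p,j}(t)-x^*\|^2=O\big(s(t)^{-\beta}\big). \tag{9}$$

In particular, draw the $\xi_j$ independently from a compactly supported law whose support contains $x^*$, and take $k_0=\lceil(\log m)^{1/3}\rceil$. Then the probability of drawing initial states for which (9) holds tends to one as $m\to\infty$.

**Remark 3.3.** The length of the favorable block does not depend on $m$. An arbitrarily small fraction of the nodes can therefore bring all the others to the global minimizer, without knowing that its own initial state is favorable. ∎

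## 4. Conclusions and Future Works

We have shown that D-SGD with cyclic gains solves nonconvex distributed optimization problems globally over large lattices and thinned graphons. The same costs, gains and initial states can lead to a spurious minimum over a graphon and to the global minimum over a lattice.

Several questions remain. The proof of Theorem 3.1 uses translation invariance, and random geometric graphs are the natural next case. We have not treated the discrete-time algorithm or costs with several global minimizers. The exponents in the rates have not been optimized.

## Appendix I: The Selection Principle

*Proof of Theorem 3.1.* In this proof $C$ depends only on $d$. All sums converge absolutely because $u$ is bounded. The weights satisfy

$$|\psi_j-\psi_i|\le h\psi_i\quad(i\sim j),\qquad\Delta\psi\le dh^2\psi. \tag{A.1}$$

Put $G_z=\sum_i\psi_{i-z}g_i$ and $D_z=\sum_i\psi_{i-z}\|u_i'\|^2$. We estimate at $z=0$ and write $G=G_0$, $D=D_0$.

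*Variation in time.* Summation by parts gives

$$G'=-\sum_i\psi_iu_i'\cdot(\Delta u)_i-\frac12\sum_i\sum_{j\sim i}(\psi_j-\psi_i)\,u_i'\cdot(u_j-u_i).$$

By (A.1), the last term is at most $h\sqrt{2dDG}\le D/2+dh^2G$ in absolute value. Using (7) and $b'/b\ge4dh^2$, we get

$$b\,\mathcal E_0'\le-D+\frac D2+dh^2G-\frac{b'}bG\le-\frac12(D+h^2G). \tag{A.2}$$

*Variation in space.* Let $e\sim0$ and $w_i=u_{i+e}-u_i$. Then $|G_e-G|\le hG$, and

$$\Big|V(u_{i+e})-V(u_i)-\tfrac12\big(\nabla V(u_i)+\nabla V(u_{i+e})\big)\cdot w_i\Big|\le\frac\kappa2\|w_i\|^2\le2\kappa g_i.$$

Multiply by $b\psi_i$ and sum. Since $b\nabla V(u)=\Delta u-u'$ and $\kappa b\le h$,

$$b|\mathcal E_e-\mathcal E_0|\le3hG+C\sqrt{DG}+\frac12\Big|\sum_i\psi_i\big((\Delta u)_i+(\Delta u)_{i+e}\big)\cdot w_i\Big|. \tag{A.3}$$

Fix a coordinate vector $f$ and put $q_i=u_{i+f}-u_i$. Direction $f$ contributes $q_i-q_{i-f}$ to $(\Delta u)_i$, and $w_{i+f}-w_i=q_{i+e}-q_i$. Its contribution to the last sum in (A.3) is therefore

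$$\begin{aligned}
&-\sum_i(q_i+q_{i+e})\cdot(\psi_{i+f}w_{i+f}-\psi_iw_i)\\
&\quad=-\sum_i\psi_i\big(\|q_{i+e}\|^2-\|q_i\|^2\big)-\sum_i(\psi_{i+f}-\psi_i)(q_i+q_{i+e})\cdot w_{i+f}.
\end{aligned}$$

The first sum on the right equals $\sum_i(\psi_{i-e}-\psi_i)\|q_i\|^2$. By (A.1), both sums are at most $ChG$ in absolute value. Hence

$$b|\mathcal E_e-\mathcal E_0|\le C\big(hG+\sqrt{DG}\big)\le\frac Ch(D+h^2G). \tag{A.4}$$

By (A.2), (A.4) and translation invariance, there is $c_d>0$ such that

$$\mathcal E_z'+c_dh\,|\mathcal E_{\tilde z}-\mathcal E_z|\le0\qquad\text{for all }\tilde z\sim z. \tag{A.5}$$

Let $\theta$ increase from $0$ to $1$ at rate $c_dh$. Applying (A.5) at both $z$ and $\tilde z$ shows that $(1-\theta)\mathcal E_z+\theta\mathcal E_{\tilde z}$ is nonincreasing. Concatenate these moves along a shortest path, and use $\mathcal E_z'\le0$ for the remaining time. This proves (8). ∎

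**Conventions.** From now on, except in the proof of Theorem 3.4, we translate so that $x^*=0$ and $V(0)=0$. Assumption 2.1 then gives positive constants $c_V,\kappa_1,\lambda,M_0$ such that, for all $p$ and $x$,

$$\begin{gathered}
c_V\|x\|^2\le V(x)\le\tfrac\kappa2\|x\|^2,\qquad x\cdot\nabla V(x)\ge\mu\|x\|^2-\kappa_1\|x\|^3,\\
x\cdot\nabla V(p,x)\ge\lambda\|x\|(\|x\|-M_0).
\end{gathered} \tag{A.6}$$

Constants $C,c$ and the terms $o(1)$ as $k\to\infty$ are uniform in $N$, $m$, $k_0$ and the nodes. With $B_k=\int_{I_k}b$, the schedule satisfies

$$|I_k|=k^{2+o(1)},\qquad\sup_{I_k}b=k^{-2+o(1)},\qquad e^{CB_k}=k^{o(1)}. \tag{A.7}$$

The integral of $b$ over a rest phase is at most $3$. Arrays over a torus are identified with periodic arrays over $\mathbb Z^d$.

Let $X_s$ be the random walk on $\mathbb Z^d$ with generator $\Delta$, started at $0$, and let $K_s$ be its law. We use the following standard estimates (see, for example, [18]), valid for $0\le\theta\le1$ and $e\sim0$:

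$$\begin{gathered}
E|X_s|\le C\sqrt s,\qquad Ee^{\theta|X_s|}\le2^de^{2d\theta^2s},\\
\sum_i|K_s(i+e)-K_s(i)|\le C(1+s)^{-1/2},\qquad K_{k^2}(i)\le Ck^{-d}e^{-|i|/k}.
\end{gathered} \tag{A.8}$$

We also use a comparison inequality for arrays of at most linear growth. Suppose that $v'=\Delta v+f$ and $v_i\cdot f_i\le\|v_i\|(a(s)\|v_i\|+\varphi_i)$, with $\varphi\ge0$. Then $\|v\|'\le\Delta\|v\|+a\|v\|+\varphi$ almost everywhere, so

$$\|v(s)\|\le e^{\int_0^sa}P_s\|v(0)\|+\int_0^se^{\int_\sigma^sa}P_{s-\sigma}\varphi(\sigma)\,d\sigma. \tag{A.9}$$

In particular, (7) preserves any bound $\sup_i\|u_i\|\le R'$ with $R'\ge M_0$, and

$$\|u(s)\|\le e^{\kappa\int_\sigma^sb}P_{s-\sigma}\|u(\sigma)\|,\qquad\sigma\le s. \tag{A.10}$$

*Proof of Lemma 3.1.* We may assume $R'\ge M_0$. Measure time from $s_k$. Take $h=1/(2\sqrt d\,k)$, so that $b'=4dh^2b$ during the warm-up, and $\kappa b\le h$ for large $k$. Put $Q_z=\sum_i\psi_{i-z}\|u_i\|^2$. Let $\epsilon\in(0,1)$ be a constant to be fixed at the end.

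*Step 1: contraction near $y$.* Choose $T$ such that $B=e^T-1$ satisfies $e^{-\mu B}\le\epsilon$. Take $k$ so large that $L_k\ge2(T+1)$. Put $S=Tk^2$ and $H=P_S(\|u(0)\|^2)$, and note that $\int_0^Sb=B$.

By (A.10) and Jensen's inequality, $P_{S-\sigma}(\|u(\sigma)\|^2)\le e^{2\kappa B}H$ for $\sigma\le S$. Apply (A.9) with $a=-\mu b$ and $\varphi=\kappa_1b\|u\|^2$ to get

$$\|u(S)\|\le\epsilon H^{1/2}+\kappa_1Be^{2\kappa B}H.$$

Choose $\delta_1\le\frac12$ with $\kappa_1Be^{2\kappa B}\delta_1\le\epsilon$, and let $r=\ell k\log(1/\delta)$. By (A.8) and the definition of $\psi$,

$$\mathbb P(|X_S|>r/2)+\sum_{|i|>r/2}\psi_i\le C_T\,\delta^{c\ell}.$$

Choose $\ell$ so that the right side is at most $(\epsilon\delta/R')^2$ for all $\delta\le\frac12$. On $B(y,r/2)$ we then have $H\le2\delta^2$, and hence $\|u(S)\|\le4\epsilon\delta$. It follows that $Q_y(S)\le17\epsilon^2\delta^2$.

*Step 2: small energy.* We have $(\|u\|^2)'=\Delta(\|u\|^2)-4g-2b\,u\cdot\nabla V(u)$. Together with (A.1) and $dh^2\le b$, this gives

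$$Q_y'\le-4G_y+(1+2\kappa)bQ_y.$$

Consider the interval that starts at $S$ and on which $\int b=1$. Its length is at most $k^2$. On this interval, both $Q_y$ and $4\int G_y$ are at most $e^{1+2\kappa}Q_y(S)$. So $G_y/b\le e^{1+2\kappa}Q_y(S)$ at some time $S'\le(T+1)k^2$. By (A.6),

$$\mathcal E_y(S')\le C\epsilon^2\delta^2.$$

Here and in the remaining steps, $C$ does not depend on $\epsilon$ or $T$.

*Step 3: selection.* Apply Theorem 3.1 from $S'$ to the end of the warm-up. This interval has length at least $k^2L_k/2$. For $|z-y|\le c_dkL_k/(4\sqrt d)$ we obtain

$$c_VQ_z(k^2L_k)\le\mathcal E_z(k^2L_k)\le C\epsilon^2\delta^2.$$

*Step 4: the rest phase.* By (A.8), $K_{k^2}\le C\psi$. By (A.10) and Jensen's inequality, at the end of the cycle

$$\|u_z\|^2\le Ce^{6\kappa}Q_z(k^2L_k)\le C_0^2\epsilon^2\delta^2,$$

with $C_0\ge1$ independent of $\epsilon$. Taking $\epsilon=1/(4C_0)$ proves (i).

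For (ii), take $k$ so large that $r\le k^2$. Every point of $B(y,(k+1)^2)$ is within distance $r+2k+2$ of a point $y'$ with $B(y',r)\subset B(y,k^2)$. Since $L_k\to\infty$, this distance is at most $ckL_k$ for large $k$. Now apply (i) at $y'$. ∎

## Appendix II: Lattices

In the clock $s$, the algorithm (4) becomes

$$dx_i=\big((\Delta x)_i-b\nabla V(p_i,x_i)\big)ds+d\zeta_i,\qquad d\zeta_i=-b\sqrt{\alpha_1(t(s))}\,\Sigma\,dW_i, \tag{B.1}$$

with independent Brownian motions $W_i$. Let $\mathcal F_s$ be generated by the labels, the initial states and the noise up to time $s$.

Subtracting $\zeta$ turns (B.1) into a Lipschitz differential equation in the Banach space of arrays of at most linear growth. So it has a unique solution in that space. Picard iteration bounds its moments uniformly in $i$ on bounded time intervals. For $q\ge2$, Itô's formula, the convexity of $\|\cdot\|^q$ and (A.6) give

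$$(E\|x\|^q)'\le\Delta E\|x\|^q-\lambda bE\|x\|^q+C_qb.$$

Hence

$$\sup_{N,i,s}E\|x_i(s)\|^q<\infty. \tag{B.2}$$

Let $\gamma_0=d/(d+2)$ if $N=\infty$, and $\gamma_0=1/6$ if $N<\infty$. Fix $\gamma\in(0,\gamma_0)$, and put $\eta=(\gamma_0-\gamma)/2$ and $M=2M_0+5$. For a node $y$ and $k\le N^3$, define

$$\omega_k(i)=1+\frac{|i-y|}{k^3},\qquad\rho=\min\big\{\lceil k^{2/(d+2)}\rceil,N\big\},\qquad Z(s)=\int_{s_k}^sP_{s-\sigma}\,d\zeta(\sigma).$$

Then $\rho/k+\rho^{-d/2}\le Ck^{-\gamma_0}$. Let $\square_i=i+\{0,\dots,\rho-1\}^d$, and define two events.

- $\mathcal L_{k,y}$: for all $i\in B(y,k^3)$ and $\|x\|\le2M$,
$$\Big\|\rho^{-d}\sum_{j\in\square_i}\nabla V(p_j,x)-\nabla V(x)\Big\|\le k^\eta\rho^{-d/2}.$$
- $\mathcal N_{k,y}$: $\|Z(s)\|\le k^{\eta-1}\omega_k$ for all $s\in I_k$.

The first depends only on the labels. The second depends only on the noise increments during $I_k$.

**Lemma B.1.** Each of these events fails with probability at most $Ck^{-2}$. For all sufficiently large $k\le N^3$, the following hold.

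(a) On $\mathcal N_{k,y}$, for any $\chi\ge0$, the bound $\|x(s_k)\|\le\chi\omega_k$ implies $\|x(s)\|\le(\chi/2+M_0+1)\omega_{k+1}$ for $s\in[s_{k+1}-1,s_{k+1}]$.

(b) Suppose that both events hold and that $\|x(s_k)\|\le M\omega_k$. Let $u$ solve (7) with $u(s_k)=x(s_k)\mathbf 1_{B(y,k^3)}$. Then $\|u\|\le2M$, and $\|x-u\|\le k^{-\gamma}$ on $B(y,k^3/2)$, throughout $I_k$.

*Proof.* Measure time from $s_k$.

The labels in a cube are independent, since $\rho\le N$. Apply Hoeffding's inequality on a $k^{-d}$-net of $\{\|x\|\le2M\}$, and use the Lipschitz bound between net points. This gives $\mathbb P(\mathcal L_{k,y}^c)\le Ck^Ce^{-ck^{2\eta}}$.

Each $Z_i(s)$ is centered Gaussian with variance at most $C\int_{I_k}b^2\le k^{-2+o(1)}$. For an integer $l$ and $s\in[l,l+1]$,

$$Z(s)=P_{s-l}Z(l)+\zeta(s)-\zeta(l)+\int_l^s\Delta P_{s-\sigma}\big(\zeta(\sigma)-\zeta(l)\big)d\sigma.$$

Also $P_t\le e^{2d}P_1$ entrywise for $t\le1$. By Minkowski's and Doob's inequalities, the supremum of $\|Z_i\|$ over this unit interval has $L^q$ norm at most $k^{-1+o(1)}$, for each fixed $q$. For $q>d$, a union bound over $i$ and $l$ gives $\mathbb P(\mathcal N_{k,y}^c)\le k^{3d+2-q\eta+o(1)}$. Take $q$ large.

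(a) The array $v=x-Z$ solves $v_i'=(\Delta v)_i-b\nabla V(p_i,v_i+Z_i)$. Apply (A.9) with $a=-\lambda b$ and $\varphi=b(\lambda M_0+\kappa\|Z\|)$. For large $k$ and $t\le|I_k|$, we have $P_t\omega_k\le2\omega_k\le4\omega_{k+1}$. Therefore

$$\|x(s)\|\le M_0+\Big(4\chi e^{-\lambda\int_0^sb}+Ck^{\eta-1}\Big)\omega_{k+1}.$$

During the rest phase, $\int_0^sb\ge e^{L_k}-1\to\infty$. This proves (a).

(b) The bound $\|u\|\le2M$ holds initially and is preserved. Duhamel's formula, (A.7) and (A.8) give

$$\Gamma(s):=\sup_{i\sim j}\|u_i(s)-u_j(s)\|\le C(1+s)^{-1/2}+k^{-1+o(1)}.$$

Let $r_j=\nabla V(p_j,u_j)-\nabla V(u_j)$, which is bounded, and let $\bar r_i$ be its average over $\square_i$. Put $J_i=\exp((|i-y|-k^3)/k^2)$. Replace $u_j$ by $u_i$ inside the cube, and use $\mathcal L_{k,y}$ when $i\in B(y,k^3)$. Together with (A.8), this yields

$$\|\bar r\|\le k^\eta\rho^{-d/2}+C\rho\Gamma+CJ,\qquad\|P_t(r-\bar r)\|\le C\rho(1+t)^{-1/2}.$$

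Moreover, $\omega_k\le2+2J$ and $\|x(0)-u(0)\|\le2MJ$. By (A.8) with $\theta=k^{-2}$, $P_tJ\le CJ$ for $t\le|I_k|$. Subtracting the Duhamel formulas for $x$ and $u$, we obtain

$$\|x(s)-u(s)\|\le\Phi+\kappa\int_0^sb(\sigma)P_{s-\sigma}\|x(\sigma)-u(\sigma)\|\,d\sigma,\qquad\Phi=k^{\eta-\gamma_0+o(1)}+k^{o(1)}J.$$

Iterating, with the semigroup property, gives $\|x-u\|\le Ce^{\kappa B_k}\Phi$. On $B(y,k^3/2)$ we have $J\le e^{-k/2}$. Since $\eta-\gamma_0<-\gamma$, the claim follows from (A.7). ∎

*Proof of Lemma 3.2.* Take $R'=2M$ in Lemma 3.1 and assume $\delta\le\delta_1$. We will find, with probability at least $1-\varepsilon$, a node $y$ such that for all $k\le j\le N^3$,

$$\mathcal L_{j,y}\cap\mathcal N_{j,y}\text{ holds},\qquad\|x(s_j)\|\le M\omega_j,\qquad\|x(s_j)\|\le\delta\text{ on }B(y,j^2). \tag{B.3}$$

Suppose the events in (B.3) hold and $k$ is large. Then Lemmas B.1 and 3.1(ii) carry the two inequalities from $j$ to $j+1$. So it suffices to establish the inequalities at $j=k$.

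*Step 1: creating a favorable region.* Let $s^-=s_k-\tau$ with $\tau\in(0,1)$, and put $\tilde\zeta(s)=\zeta(s)-\zeta(s^-)$ for $s\in[s^-,s_k]$. Define three events.

- $\mathcal A_y$: $\|x(s^-)\|\le(M-2)\omega_k$, and $\mathcal L_{j,y}$ holds for all $k\le j\le N^3$.
- $\mathcal S_y$: $\big\|\tilde\zeta_i(s)+\frac{s-s^-}\tau x_i(s^-)\big\|\le\delta/2$ for all $i\in B(y,k^2)$ and $s\in[s^-,s_k]$.
- $\mathcal T_y$: $\|\tilde\zeta_i(s)\|\le\omega_k(i)$ for all $i\notin B(y,k^2)$ and $s\in[s^-,s_k]$, and $\mathcal N_{j,y}$ holds for all $k\le j\le N^3$.

On their intersection, $\|\tilde\zeta\|\le M\omega_k$. Gronwall's inequality in the norm $\sup_i\|x_i\|/\omega_k(i)$ gives

$$\|x(s_k)-x(s^-)-\tilde\zeta(s_k)\|\le C\tau\omega_k.$$

Fix $\tau$, independently of $k$, so that $C\tau\le\delta/4$. Then $\|x(s_k)\|\le\delta$ on $B(y,k^2)$, and $\|x(s_k)\|\le M\omega_k$ everywhere. Thus $\mathcal A_y\cap\mathcal S_y\cap\mathcal T_y$ implies (B.3).

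*Step 2: $\mathcal A_y$ and $\mathcal T_y$ are likely.* Let $\chi_j=\sup_i\|x_i(s_j)\|/\omega_j(i)$. By (B.2), $E\chi_j^{d+1}\le Cj^{3d}$. Take $j=\lceil k/2\rceil$. With probability $1-o(1)$, we have $\chi_j\le2^{k-j}$ and $\mathcal N_{l,y}$ holds for $j\le l<k$. Iterating Lemma B.1(a) then gives $\|x(s^-)\|\le(2M_0+3)\omega_k$.

Together with the probability bounds of Lemma B.1, this shows that $\mathbb P(\mathcal A_y^c)\to0$. The increments $\tilde\zeta_i$ have standard deviation at most $k^{-2+o(1)}$, so a Gaussian union bound also gives $\mathbb P(\mathcal T_y^c)\to0$. Both limits are uniform in $y$ and $N$. Fix a large $k$ for which both probabilities are at most $\varepsilon/12$.

*Step 3: some trial succeeds.* We have $\mathcal A_y\in\mathcal F_{s^-}$. On this event, the linear paths in $\mathcal S_y$ have endpoints bounded by $2M$. Since $\Sigma$ is invertible, the Cameron–Martin theorem gives

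$$\mathbb P(\mathcal S_y\mid\mathcal F_{s^-})\ge\pi_0>0\quad\text{on }\mathcal A_y,$$

with $\pi_0$ independent of $y$ and $N$. Using independent auxiliary uniform variables, shrink each $\mathcal S_y$ so that equality holds on $\mathcal A_y$.

Choose a set $\Lambda$ of nodes on a coordinate line through $i_0$, starting at $i_0$ and spaced $2k^2+1$ apart, with $\pi_0|\Lambda|\ge16/\varepsilon$. Put $r=|\Lambda|(2k^2+1)$. For $N>r$, the balls $B(y,k^2)$ with $y\in\Lambda$ are disjoint. The events $\mathcal S_y$ are therefore conditionally independent given $\mathcal F_{s^-}$.

Let $U$ count the $y\in\Lambda$ for which $\mathcal A_y\cap\mathcal S_y$ holds. Let $U'$ count those among them for which $\mathcal T_y$ fails.

By Markov's inequality, at least half of the $\mathcal A_y$ hold, except with probability $\varepsilon/6$. In that case $U$ is conditionally binomial with mean at least $\pi_0|\Lambda|/2$. Chebyshev's inequality then gives $U>\pi_0|\Lambda|/4$, except with probability $8/(\pi_0|\Lambda|)\le\varepsilon/2$.

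For each $y$, the event $\mathcal T_y$ is independent of $\mathcal A_y\cap\mathcal S_y$. So $EU'\le\pi_0|\Lambda|\varepsilon/12$, and $U'<\pi_0|\Lambda|/4$ except with probability $\varepsilon/3$. Hence $U>U'$ with probability at least $1-\varepsilon$. ∎

*Proof of Theorem 3.2.* Fix $i_0$ and $\varepsilon$, and work on the event (B.3) with $\delta=\delta_1$. For a large integer $j$, put $l_*=\lceil\log_2j\rceil$ and $\epsilon=(j-l_*)^{-\gamma}$. For $0\le l\le l_*$, define

$$\delta^{(l)}=\max\{2^{-l}\delta,4\epsilon\},\qquad r_l=(j-l_*)^2-l\,\lceil\ell j\log(1/\epsilon)\rceil.$$

We claim that $\|x(s_{j-l_*+l})\|\le\delta^{(l)}$ on $B(y,r_l)$. For $l=0$ this is (B.3). For the induction step, apply Lemma 3.1(i) at each point of $B(y,r_{l+1})$, and then Lemma B.1(b). The resulting bound is $\delta^{(l)}/4+\epsilon\le\delta^{(l+1)}$.

Thus $\|x(s_j)\|\le Cj^{-\gamma}$ on $B(y,j^2/2)$. By (A.10), (A.8) with $\theta=1/j$, and Lemma B.1(b),

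$$\|x(s)\|\le j^{-\gamma+o(1)}\quad\text{on }B(y,j^2/4),\qquad s\in I_j. \tag{B.4}$$

This ball contains $i_0$ once $j^2\ge4r$. Recall that $s_j=j^{3+o(1)}$. Since $\varepsilon>0$ and $\gamma<d/(d+2)$ are arbitrary, and there are countably many nodes, the almost sure rate follows.

The thresholds in (B.4) are deterministic and independent of $i_0$. So the convergence in probability is uniform over the nodes. The bound (B.2) with $q=4$ upgrades it to uniform convergence in mean square. ∎

*Proof of Theorem 3.3.* The global cost is $C^2$ and $\nabla^2V(0)\succeq\mu I$. Choose $\delta_2>0$ with $\nabla^2V\succeq\frac34\mu I$ on $\{\|x\|\le2\delta_2\}$. Let $\delta<\delta_2/2$ and $\varepsilon>0$.

By the uniform law of large numbers, $V_N-V_N(0)\to V$ in $C^2$ on compact sets, in probability. By (A.6), all minimizers of $V_N$ lie in $\{\|x\|\le M_0\}$. Hence, with probability $1-o(1)$ as $N\to\infty$, the cost $V_N$ is $\mu/2$-strongly convex on $\{\|x\|\le2\delta_2\}$ and has a unique global minimizer, with $\|x_N^*\|\le\delta$.

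Let $s_*=s_{N^3}$. By Lemma 3.2, for large $N$ we have $\max_i\|x_i(s_*)\|\le\delta$ with probability at least $1-\varepsilon$. Both events belong to $\mathcal F_{s_*}$, and we condition on them.

Let $\bar x$ be the network average, and put

$$D=N^{-d}\sum_i\|x_i-\bar x\|^2,\qquad Y=N^{-d}\sum_i\|x_i-x_N^*\|^2=\|\bar x-x_N^*\|^2+D.$$

While $Y\le\delta_2^2$, replacing each $x_i$ by $\bar x$ gives

$$N^{-d}\sum_i(x_i-x_N^*)\cdot\nabla V(p_i,x_i)\ge(\bar x-x_N^*)\cdot\nabla V_N(\bar x)-C\sqrt D\ge\frac\mu2Y-C\sqrt D.$$

The spectral gap of the torus is at least $cN^{-2}$. The Itô drift of $Y$ is therefore at most

$$-cN^{-2}D-\mu bY+Cb\sqrt D+Cb^2\le-\mu bY+CN^2b^2.$$

So the process

$$Y(s)+\mu\int_{s_*}^sbY+CN^2\int_s^\infty b^2,$$

stopped when $Y$ reaches $\delta_2^2$, is a nonnegative supermartingale. By (A.7), its initial value is at most $4\delta^2+N^{-1+o(1)}$. The probability that it is ever stopped is at most $4\delta^2/\delta_2^2+o(1)$.

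Otherwise $Y$ converges and $\int^\infty bY<\infty$, almost surely. Since $\int^\infty b=\infty$, the limit is zero. Let $N\to\infty$, and then $\delta,\varepsilon\to0$. ∎

## Appendix III: Graphons

*Proof of Theorem 3.4.* Choose a smooth $U$ that satisfies Assumption 2.1, equals $\|x\|^2/2$ on the unit ball, and has $\min U<0$. Let $V(p,x)=B^2U(x/B)$. The Lipschitz constant $\kappa$ of the gradient does not depend on $B$.

Let $d_0=\inf_p\int A(p,q)dq$. By Itô's formula, the variances $E\|x_p-Ex_p\|^2$ are bounded by the solution of

$$v'=(-2d_0\alpha_1+2\kappa\alpha_2)v+\alpha_2^2\operatorname{Tr}(\Sigma\Sigma^{\mathsf T}),\qquad v(0)=0.$$

By (3), $v$ is bounded and tends to zero. It does not depend on $B$.

As long as $\sup_p\|Ex_p\|\le B$, we have $\|E\nabla V(x_p)-Ex_p\|\le\kappa\sqrt v$. The consensus flow is a contraction in the supremum norm, so

$$\sup_p\|Ex_p(t)\|\le\kappa\int_0^t\alpha_2(\sigma)e^{-\int_\sigma^t\alpha_2}\sqrt{v(\sigma)}\,d\sigma.$$

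If $B>\kappa\sup\sqrt v$, this bound holds for all $t$ by continuity. It tends to zero because $\int^\infty\alpha_2=\infty$. ∎

For Theorem 3.5, let $\Delta$ and $P_s$ act on the color $j$, with $d=1$. Define the following operators in the label $p$:

$$(Tf)(p)=\bar a^{-1}\int_0^1A(p,q)f(q)\,dq,\qquad a=T1,\qquad L=T-a,\qquad\Pi f=\int_0^1f(q)\,dq.$$

They commute with $\Delta$. They satisfy $\Pi L=L\Pi=0$ and $\Pi T\Pi=\Pi$. In the clock $s$, the means $\bar x_{p,j}=Ex_{p,j}$ solve

$$\bar x'=(3L+T\Delta)\bar x-bf,\qquad f_{p,j}=E\nabla V(p,x_{p,j}). \tag{C.1}$$

**Lemma C.1.** The semigroup $S_s=e^{s(3L+T\Delta)}$ satisfies $\|S_s-P_s\Pi\|_\infty\le C(1+s)^{-1/2}$, uniformly in $m$. Here $\|\cdot\|_\infty$ is the operator norm on bounded functions.

*Proof.* We first show that

$$\|e^{3sL}(I-\Pi)\|_\infty\le Ce^{-cs}. \tag{C.2}$$

The spectral gap gives exponential decay in $L^2$. Write the equation as $v'=-3av+3Tv$. Since $\inf a>0$ and $\sup|Tv|\le\bar a^{-1}\|v\|_{L^2}$, variation of constants gives (C.2). This is the linear case of the passage from $L^2$- to $L^\infty$-consensus in [1].

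Next, $S_s$ is the semigroup of a Markov process. Its label jumps at rate $3a(p)\ge c$. At each jump, its color takes an independent uniform step in $\{-1,0,1\}$. After $l$ such steps, the law of the color and its unit shift differ by at most $C(1+l)^{-1/2}$ in total variation. The number of jumps dominates a Poisson variable of mean $cs$.

Hence the first difference of $S_s$ in $j$ has norm at most $C(1+s)^{-1/2}$. Writing $S_s=S_{s/2}S_{s/2}$ gives $\|\Delta S_s\|_\infty\le C/(1+s)$. The same bound holds for $\Delta P_s$.

Put $F_s=(I-\Pi)S_s$. Then $F'=3LF+(I-\Pi)T\Delta S$, so (C.2) gives $\|F_s\|_\infty\le C/(1+s)$. Finally, $(\Pi S)'=\Delta\Pi S+\Delta\Pi TF$, so

$$\|\Pi S_s-P_s\Pi\|_\infty\le C\int_0^s\frac{d\sigma}{(1+s-\sigma)(1+\sigma)}\le C(1+s)^{-1/2}.\qquad∎$$

*Proof of Theorem 3.5.* Write $\|X\|_2=(E\|X\|^2)^{1/2}$. By Itô's formula and (A.6), the array $q=E\|x\|^2$ satisfies

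$$q'\le(3L+T\Delta)q-\lambda bq+Cb.$$

Hence $\|x_{p,j}(s)\|_2\le M_1$ for a constant $M_1\ge M_0$ that does not depend on $m$ or $k_0$. Let $\delta$ be the constant $\delta_1$ of Lemma 3.1 for $R'=M_1$.

Consider a cycle $k\ge k_*$, with time measured from $s_k$. Put $\chi_k=\sup_{p,j}\|x_{p,j}(0)\|_2$. The variances satisfy $v'\le(-6a+2\kappa b)v+Cb^2$. For large $k_*$, this gives

$$\|x_{p,j}(s)-\bar x_{p,j}(s)\|_2\le\chi_ke^{-cs}+k^{-2+o(1)}.$$

Let $u$ solve (7) with $u(0)=\Pi\bar x(0)$, and put $\mathrm{err}(s)=\sup_{p,j}\|x_{p,j}(s)-u_j(s)\|_2$. The array $f$ is bounded, and $\|(\Pi f)_j-\nabla V(u_j)\|\le\kappa\,\mathrm{err}$. In the Duhamel formula for (C.1), replace $S$ by $P\Pi$ using Lemma C.1. By (A.7),

$$\mathrm{err}(s)\le C\chi_k(1+s)^{-1/2}+k^{-1+o(1)}+\kappa\int_0^sb\,\mathrm{err}.$$

Gronwall's inequality and (A.7) now give

$$\mathrm{err}(s)\le C\chi_k(1+s)^{-1/2}+k^{-1+o(1)}. \tag{C.3}$$

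In particular, the error at the end of the cycle is at most $k^{-1+o(1)}$.

Let $y$ be the center of the favorable block. For large $k_*$, Lemma 3.1(ii), (C.3) and induction on $k$ show that

$$\sup_p\|x_{p,j}(s_k)\|_2\le\delta\qquad\text{for }|j-y|\le k^2,\quad k\ge k_0.$$

Once $k^2\ge m$, this covers every color. Lemma 3.1(i) and (C.3) then give $\chi_{k+1}\le\chi_k/4+k^{-1+o(1)}$, so $\chi_k\le k^{-1+o(1)}$. By (A.10) and (C.3), $\sup_{p,j}\|x_{p,j}\|_2\le k^{-1+o(1)}$ throughout $I_k$. Since $s_k=k^{3+o(1)}$, this proves (9).

For the last assertion, each $\xi_j$ lies within $\delta$ of $x^*$ with a fixed probability $\pi_1>0$. A given block is favorable with probability $\pi_1^{2k_0^2+1}=m^{-o(1)}$, and there are $m^{1-o(1)}$ disjoint blocks. So at least one is favorable with probability tending to one. ∎
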